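\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\h}{\mathcal H}
\newcommand{\lt}{\mathcal L^2}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\op}{\mathrm{op}}
\newcommand{\col}{\mathrm{Col}}
\newcommand{\row}{\mathrm{Row}}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}

\title{A Gap in the Minimax Rates for Finite-Rank\\ Functional Autoregression in Sobolev Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the transition kernel of a first-order functional autoregressive process can be estimated from $T$ curves measured without error at $n$ common points. As in \cite{wang2020}, the kernel has bounded nuclear norm in a Sobolev reproducing kernel Hilbert space of order $\alpha$ that also contains the noise. We assume that the kernel has known finite rank, with nonzero singular values bounded away from $0$ and $1$. The noise has bounded kurtosis and an unknown covariance comparable to $\mathrm{diag}(k^{-2\beta})$. Functions in the range of the kernel have signal-to-noise ratio of order $\nu_k$ around frequency $k$, for a known non-increasing doubling sequence $\nu$. For every deterministic design with gaps $O(1/n)$, the minimax squared $\lt$ error is then of order
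\[
T^{-1}+n^{-\frac{2\alpha\beta}{\alpha+\beta}}
+\Big(T\sum_{k\le n}\min\{\nu_k,T\nu_k^2\}\Big)^{-\frac{2\alpha}{2\alpha+2\beta+1}} .
\]
A finer grid can thus multiply the effective number of curves. For fully observed curves the rates have a gap. The rate is $1/T$ if $\sum_k\nu_k^2=\infty$, and otherwise it is no faster than $T^{-4\alpha/(2\alpha+2\beta+1)}$. The rate $T^{-2\alpha/(2\alpha+1)}$ stated by \cite{wang2020} always lies strictly inside this gap.
\end{abstract}

\section{Introduction}\label{sec:intro}

Curves recorded one after another, such as daily load profiles, are commonly described by the functional autoregressive (FAR) model of \cite{bosq},
\begin{equation}\label{eq:model}
X_t(r)=\int_0^1A(r,s)X_{t-1}(s)\,ds+\epsilon_t(r),\qquad r\in[0,1].
\end{equation}
Solving the Yule--Walker equation for $A$ requires the inverse of a compact operator, and the usual guarantees are correspondingly slow. For Tikhonov estimators under source conditions, \cite{caponera} obtain squared error $T^{-1/4}$ from $T$ curves, and \cite{zhao} obtains at best $T^{-1/2}$. \cite{mas} shows that the principal component estimator has no non-degenerate limit law in norm. \cite{masroche} find minimax prediction rates for fully observed curves, assuming that the range of $A$ lies in the Cameron--Martin space of the noise. Low rank is exploited by \cite{kargin} for forecasting, and by \cite{otto} in a model where the predictive subspace is the range of a cross-covariance operator. Discrete measurements in functional linear regression are treated by \cite{wang2022} and \cite{yan}, among others.

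\cite{wang2020} place the noise and the kernel in the same reproducing kernel Hilbert space (RKHS) $\h$, constrain the nuclear norm of $A$, and observe each curve at $n$ common points. For a Sobolev space of order $\alpha$ they state the squared error bound
\begin{equation}\label{eq:source}
n^{-\frac{2\alpha}{2\alpha+1}}+T^{-\frac{2\alpha}{2\alpha+1}},
\end{equation}
and argue that it is sharp. The bound rests on a coercivity condition that no noise in an infinite-dimensional $\h$ can satisfy (Remark \ref{rem:coercive}), so it does not settle what is attainable.

Their model has a feature that least squares does not use. A noise with paths in $\h$ has a Cameron--Martin space much smaller than $\h$, whereas the range of $A$ is only required to lie in $\h$. Suppose that $A$ has finite rank, as in the second part of their Proposition 1. The same few linear functionals of $X_t$ then drive all frequencies of $X_{t+1}$, and every high frequency is one more noisy measurement of these functionals.

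In this paper we compute what these measurements are worth. Suppose that the noise has variance of order $k^{-2\beta}$ at frequency $k$, where $\beta>\alpha+1/2$, and that the signal-to-noise ratio there is of order $\nu_k$. Under the finite-rank, moment and design assumptions of Section \ref{sec:model}, the minimax rate is
\begin{equation}\label{eq:rate}
T^{-1}+n^{-\frac{2\alpha\beta}{\alpha+\beta}}+(T\rho_{n,T})^{-\kappa},
\qquad
\rho_{n,T}=\sum_{k=1}^n\min\{\nu_k,T\nu_k^2\},\quad
\kappa=\frac{2\alpha}{2\alpha+2\beta+1}.
\end{equation}
If $\sum_k\nu_k<\infty$, which in our setting is the range condition of \cite{masroche}, the last term is the familiar rate $T^{-\kappa}$ for a functional regression slope \citep{hall,cardot}. Beyond that condition the sample size is multiplied by the unbounded factor $\rho_{n,T}$.

For fully observed curves this factor is either $O(T)$ or infinite, which produces a gap. As an illustration, take $\alpha=1$, $\beta=2$ and $\nu_k=k^{2\delta-1}$. The minimax exponent is $2/7$ for $\delta\le0$, increases to $4/7$ as $\delta\uparrow1/4$, and equals $1$ for $1/4\le\delta\le1/2$. It jumps over the exponent $2/3$ of \eqref{eq:source}. At the jump, the range of $A$ is still a quarter of a derivative smoother than the noise. We are not aware of an earlier minimax bound that contains the factor $\rho_{n,T}$ or exhibits this gap.

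Several ingredients have precedents. Signals outside the Cameron--Martin space underlie the perfect classification results of \cite{delaigle}. A change from linear to quadratic dependence on the signal-to-noise ratio appears in the singular subspace bounds of \cite{caizhang}. The condition $\sum_k\nu_k^2=\infty$ is of Feldman--H\'ajek type, and the same quarter derivative governs the equivalence of mixed fractional Brownian motions \citep{cheridito,vanzanten}. Our contribution is to determine the effect of these phenomena on the inverse problem for $A$, with matching bounds in $n$ and $T$.

Section \ref{sec:model} specifies the model. Section \ref{sec:main} gives the estimator and the results, and Section \ref{sec:conclusion} discusses their scope. Proofs are in the appendices.

We write $\|\cdot\|$ for $\lt$ and Euclidean norms, and identify a kernel with its integral operator on $\lt$. The Hilbert--Schmidt norm $\|A\|_F$ is then the $\lt$ norm of the kernel. The trace norm, operator norm, adjoint and $q$th singular value are $\|A\|_*$, $\|A\|_\op$, $A^\top$ and $\sigma_q(A)$. The ranges of $A$ and $A^\top$ are $\col(A)$ and $\row(A)$, and $(u\otimes v)f=\lb v,f\rb u$.

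\section{Finite-Rank Functional Autoregressive Processes in RKHS}\label{sec:model}

\subsection{The RKHS and the nuclear norm}

Let $\phi_1=1$ and $\phi_k(s)=\sqrt2\cos((k-1)\pi s)$ for $k\ge2$. For real $a$, set $\Lambda^a\phi_k=k^a\phi_k$ and $\|f\|_a=\|\Lambda^af\|$. Fix $\alpha>1/2$ and let $\h=\{f:\|f\|_\alpha<\infty\}$. This is the RKHS with the bounded kernel $\sum_kk^{-2\alpha}\phi_k(r)\phi_k(s)$. Up to equivalence of norms, it is $W^{1,2}$ for $\alpha=1$ and a closed subspace of $W^{\alpha,2}$ for every integer $\alpha$. The nuclear norm of \cite{wang2020} takes the form
\[
\|A\|_{\h,*}=\|\Lambda^\alpha A\Lambda^\alpha\|_* .
\]
Let $P_m$ be the orthogonal projection onto $\mathcal S_m=\mathrm{span}\{\phi_1,\dots,\phi_m\}$, a space that we identify with $\R^m$. For $j\ge0$, let $\Delta_j$ be the projection onto $\mathrm{span}\{\phi_k:2^j\le k<2^{j+1}\}$.

\subsection{The process and the design}

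Fix $\beta>\alpha+1/2$, a rank $q\ge1$ and a constant $M$.

\begin{assumption}\label{as:noise}
The $\epsilon_t$ are i.i.d.\ and centered, and for all $v\in\lt$,
\[
\E\lb\epsilon_t,v\rb^2\ge M^{-1}\|v\|_{-\beta}^2,\qquad
\E\lb\epsilon_t,v\rb^4\le M^2\|v\|_{-\beta}^4 .
\]
\end{assumption}

The noise may be bounded or Gaussian. Its covariance $\Sigma$ is unknown and need not be diagonal.

\begin{remark}\label{rem:coercive}
Assumption 2b of \cite{wang2020} contains the first inequality with $\beta=0$. Summing that inequality over $v=\phi_k$ gives $\E\|\epsilon_t\|^2=\infty$, which contradicts their bound on the RKHS norm of the noise. In general the first inequality gives $\E\|\epsilon_t\|_\alpha^2\ge M^{-1}\sum_kk^{2\alpha-2\beta}$. Hence $\beta>\alpha+1/2$ is exactly the range in which it is compatible with $\E\|\epsilon_t\|_\alpha^2<\infty$.
\end{remark}

\begin{definition}
A profile is a sequence $1=\nu_1\ge\nu_2\ge\dots>0$ with the doubling property $\inf_k\nu_{2k}/\nu_k>0$.
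\end{definition}

\begin{assumption}\label{as:operator}
{\bf a.} $A$ has rank $q$, and $\|A\|_{\h,*}\le M$, $\sigma_q(A)\ge1/M$ and $\|A\|_\op\le1-1/M$.\\
{\bf b.} For all $u\in\col(A)$ and all $j$ with $2^j\ge M$,
\[
M^{-1}2^j\nu_{2^j}\|u\|^2\le\|\Delta_ju\|_\beta^2\le M\,2^j\nu_{2^j}\|u\|^2 .
\]
\end{assumption}

Since $\E\|\Delta_j\epsilon_t\|_\beta^2\asymp2^j$, the number $\nu_k$ is the ratio of signal energy to noise energy around frequency $k$. The main example is $\nu_k=k^{2\delta-1}$ with $\delta\le1/2$. Then $\|\Delta_ju\|\asymp2^{-j(\beta-\delta)}\|u\|$, so functions in $\col(A)$ have smoothness $\beta-\delta$, while the noise has smoothness $\beta-1/2$. Neither $\col(A)$ nor $\row(A)$ is known.

Let $\mathcal P(\nu)$ be the class of stationary processes \eqref{eq:model} that satisfy Assumptions \ref{as:noise} and \ref{as:operator}. We observe $X_t(s_i)$ for $1\le t\le T$ and $1\le i\le n$. The value $n=\infty$ stands for fully observed curves. For a given design, the minimax risk is
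\[
\mathfrak R_{n,T}=\inf_{\widehat A}\ \sup_{\mathcal P(\nu)}\ \E\|\widehat A-A\|_F^2 .
\]
The next condition is needed only for upper bounds.

\begin{assumption}\label{as:design}
The design is deterministic, and $[0,1]$ can be partitioned into intervals $I_i\ni s_i$ of length at most $M/n$.
\end{assumption}

Throughout, $M$ is sufficiently large in terms of $(\alpha,\beta,q,\nu)$. The positive constants $c,C$, and those implicit in $\asymp$ and $\gtrsim$, depend only on $(\alpha,\beta,q,\nu,M)$. Both $n$ and $T$ are assumed to exceed such a constant, and no relation between them is imposed.

\section{Estimation Methodology and Main Results}\label{sec:main}

\subsection{The estimator}\label{sec:estimator}

The estimator uses $(\alpha,\beta,q,\nu,M)$. Write $\rho=\rho_{n,T}$, note that $1\le\rho\le n$, and put
\begin{equation}\label{eq:m}
K=\Big\lfloor\frac n{2\pi M}\Big\rfloor,\qquad
m=\Big\lfloor\min\Big\{(T\rho)^{\frac1{2\alpha+2\beta+1}},\ n^{\frac\beta{\alpha+\beta}},\ \frac T{\log^2T}\Big\}\Big\rfloor,\qquad
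T_1=\lfloor T/2\rfloor .
\end{equation}
Let $Jf$ minimize $\sum_i|I_i|\{f(s_i)-g(s_i)\}^2$ over $g\in\mathcal S_K$. Set $\widetilde X_t=JX_t$ and $Y_t=\Lambda^\beta\widetilde X_t$.

\medskip\noindent{\bf Stage 1 (pooling the frequencies).}
Let $W=\mathrm{diag}(w_1,\dots,w_K)$ with $w_k=\min\{1,T\nu_k\}$, and define
\[
\widehat\Theta=\frac1{T_1}\sum_{t=1}^{T_1}Y_{t+1}\otimes\widetilde X_t,\qquad
y_t=\rho^{-1}\widehat\Theta^\top WY_{t+1}\quad(T_1<t<T).
\]
The response $y_t$ carries the same $q$ factors as $X_{t+1}$, but its noise variance is only of order $1/\rho$.

\medskip\noindent{\bf Stage 2 (the row space).}
Regress $y_t$ on $(P_mY_t,P_mY_{t-1})$ by least squares over $T_1<t<T$, and call the coefficient matrices $(\widehat B_0,\widehat B_1)$. Let $\widehat\Pi$ be the projection onto the $q$ leading right singular functions of $\widehat B_0\Lambda^\beta P_m$. The second lag is included to absorb the quadrature error of the functions in $\col(A)$.

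\medskip\noindent{\bf Stage 3 (Yule--Walker on the estimated row space).}
For $h=0,1$, let $\widehat\Gamma_h=(T-1)^{-1}\sum_{t<T}\widetilde X_{t+h}\otimes\widetilde X_t$. Define
\[
\widehat A=\widehat\Gamma_1\widehat\Pi\,\big(\widehat\Pi\widehat\Gamma_0\widehat\Pi+I-\widehat\Pi\big)^{-1}.
\]
If the inverse does not exist, or if the result has $\|\cdot\|_F$ norm above $2M$, set $\widehat A=0$.

\subsection{Minimax rates}

\begin{theorem}\label{thm:upper}
For every profile $\nu$ and every design satisfying Assumption \ref{as:design},
\[
\sup_{\mathcal P(\nu)}\E\|\widehat A-A\|_F^2\le C\Big\{T^{-1}+n^{-\frac{2\alpha\beta}{\alpha+\beta}}+(T\rho_{n,T})^{-\kappa}\Big\}.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\nu$ be a profile.\\
{\bf a.} For every design of $n$ points, deterministic or independent of the process, and also for $n=\infty$,
\[
\mathfrak R_{n,T}\ge c\big\{T^{-1}+(T\rho_{n,T})^{-\kappa}\big\}.
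\]
This remains true if the noise is known to be Gaussian with covariance $\Lambda^{-2\beta}$.\\
{\bf b.} For every deterministic design of $n$ points, $\mathfrak R_{n,T}\ge c\,n^{-2\alpha\beta/(\alpha+\beta)}$.
\end{theorem}

Thus \eqref{eq:rate} is the minimax rate under Assumption \ref{as:design}, and no deterministic design of $n$ points has a better one.

\begin{remark}
The theory of \cite{wang2020} uses i.i.d.\ uniform points. Let $n'=\lfloor n/((2\alpha+1)\log n)\rfloor$. Except with probability at most $n'e^{-n/n'}\le n^{-2\alpha}$, each of $n'$ equal subintervals contains one of these points. The loss is bounded, so Theorem \ref{thm:upper} holds for this design with $n'$ in place of $n$. Since $\rho_{n',T}\ge(n'/n)\rho_{n,T}$, the terms involving $T$ are sharp up to a power of $\log n$. We do not claim that the remaining term is sharp for random designs.
\end{remark}

\subsection{The gap}

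\begin{corollary}\label{cor:gap}
Suppose that the curves are fully observed, and let $\nu$ be any profile.\\
{\bf a.} If $\sum_k\nu_k^2=\infty$, then $\mathfrak R_{\infty,T}\asymp T^{-1}$.\\
{\bf b.} If $\sum_k\nu_k^2<\infty$, then $\mathfrak R_{\infty,T}\asymp(T\rho_{\infty,T})^{-\kappa}\ge cT^{-2\kappa}$, and $2\kappa<2\alpha/(2\alpha+1)$.
\end{corollary}

No profile, however finely tuned, gives a rate strictly between $T^{-2\kappa}$ and $T^{-1}$. Note also that leaving the Cameron--Martin space, which means $\sum_k\nu_k=\infty$, does not suffice for the parametric rate. The loading at frequency $k$ has to be learned before it can be used, and when $T\nu_k<1$ only a fraction of order $T\nu_k$ of its information is available.

\begin{corollary}\label{cor:power}
For $\nu_k=k^{2\delta-1}$ the orders of magnitude are as follows.
\[
\begin{array}{c|c|c}
 &\rho_{n,T}&\mathfrak R_{\infty,T}\\ \hline
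\delta<0&1&T^{-\kappa}\\
\delta=0&\log\min\{n,T\}&(T\log T)^{-\kappa}\\
0<\delta<1/4&\min\{n^{2\delta},T^{2\delta/(1-2\delta)}\}&T^{-\kappa/(1-2\delta)}\\
\delta=1/4&T\log(1+\sqrt n/T)&T^{-1}\\
1/4<\delta\le1/2&\min\{n^{2\delta},Tn^{4\delta-1}\}&T^{-1}
\end{array}
\]
As $\beta>\alpha+1/2$ and $\delta\le1/2$ vary, the exponents of $1/T$ in the last column form the set $\big(0,\frac{2\alpha}{2\alpha+1}\big)\cup\{1\}$.
\end{corollary}

In this family, the exponent in \eqref{eq:source} is therefore the supremum of the nonparametric minimax exponents, and it is never attained. Our last result says how fine the grid must be for the parametric rate. Let $\Gamma=\E X_t\otimes X_t$, and let $\Pi$ be the projection onto $\row(A)$.

\begin{proposition}\label{prop:clt}
Let $T\to\infty$ and $n=n_T$, and suppose that Assumption \ref{as:design} holds. Then $\mathfrak R_{n,T}=O(1/T)$ if and only if $\rho_{n,T}/T^{(2\beta+1)/(2\alpha)}$ stays bounded away from zero. If this ratio tends to infinity, then for each fixed process in $\mathcal P(\nu)$,
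\[
\sqrt T(\widehat A-A)\ \longrightarrow\ \sum_{i=1}^q\lambda_i^{-1/2}\eta_i\otimes v_i
\]
in distribution in $\lt([0,1]^2)$. Here $(\lambda_i,v_i)$ are the nonzero eigenpairs of $\Pi\Gamma\Pi$, and the $\eta_i$ are i.i.d.\ $N(0,\Sigma)$.
\end{proposition}

Such grids exist exactly when $\sum_k\nu_k^2=\infty$. The limit is that of the least squares estimator that is given $\row(A)$ and the full curves. For $\alpha=1$ and $\beta=2$, the parametric rate requires $n\gtrsim T^{5/2}$ at $\delta=1/2$, and $\log n\gtrsim T^{3/2}$ at $\delta=1/4$.

\section{Conclusion}\label{sec:conclusion}

On the classes $\mathcal P(\nu)$, the term $T^{-2\alpha/(2\alpha+1)}$ of \eqref{eq:source} can be improved to $1/T$, and no further, when $\sum_k\nu_k^2=\infty$ and the grid is fine enough. When $\sum_k\nu_k^2<\infty$, every estimator misses it by a power of $T$, even with fully observed curves. Our results concern first-order processes of exactly known rank that are measured without error. The lower bounds use Gaussian noise, and the estimator uses the profile and the smoothness indices. Adaptation, approximate low rank and measurement error are not treated here.

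\appendix

\section{Results related to the design and the process}

In this appendix and the next, Assumptions \ref{as:noise}--\ref{as:design} hold. The first lemma is the weighted sampling argument of \cite{grochenig}, applied to dyadic blocks.

\begin{lemma}\label{lem:J}
The map $J$ is well defined and linear, and for $f\in\h$,
\begin{equation}\label{eq:J}
\|Jf-f\|\le C\sum_{j:\,2^{j+1}>K}(2^j/K)^{1/2}\|\Delta_jf\| .
\end{equation}
Consequently $\|Jf-f\|\le CK^{-a}\|f\|_a$ for $a\in\{\alpha,\beta\}$, and $\|Jf\|_\beta\le C\|f\|_\beta$. For $u\in\col(A)$ with $\|u\|\le1$,
\begin{equation}\label{eq:u}
\|(I-P_m)u\|\le Cm^{1/2-\beta},\qquad\|Ju-u\|\le CK^{1/2-\beta}\nu_K^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar f$ equal $f(s_i)$ on $I_i$, and put $h=M/n$, so that $\pi hK\le1/2$. For $g\in\mathcal S_K$ we have $\|\bar g-g\|\le h\|g'\|\le\|g\|/2$. Hence $Jf$, which minimizes $\|\bar f-\bar g\|$, is unique. Moreover, $J$ fixes $\mathcal S_K$ and $\|Jf\|\le2\|\overline{Jf}\|\le2\|\bar f\|$.

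Let $g_j=\Delta_j(I-P_K)f$, which vanishes unless $2^{j+1}>K$. From $g_j(s_i)^2\le|I_i|^{-1}\int_{I_i}g_j^2+2\int_{I_i}|g_jg_j'|$ we get
\[
\|\bar g_j\|^2\le\|g_j\|^2+2h\|g_j\|\|g_j'\|\le C(2^j/K)\|g_j\|^2 .
\]
The series $\sum_jg_j$ converges uniformly, so $Jf-f=\sum_j(Jg_j-g_j)$. This gives \eqref{eq:J}.

Inserting $\|\Delta_jf\|\le2^{-ja}\|f\|_a$ gives the next claim, and then $\|Jf\|_\beta\le\|P_Kf\|_\beta+K^\beta\|Jf-f\|\le C\|f\|_\beta$. Finally, Assumption \ref{as:operator}b gives $\|\Delta_ju\|\le C2^{j(1/2-\beta)}\nu_{2^j}^{1/2}$ for all $j\ge0$, the cases $2^j<M$ being trivial. Since $\beta>1$, and $\nu_{2^j}\le C\nu_K$ when $2^{j+1}>K$, summation gives \eqref{eq:u}.
\end{proof}

Write $A=UV^\top$, where $V:\R^q\to\lt$ is an isometry onto $\row(A)$ and $U=AV$. Then $\Pi=VV^\top$, and the singular values of $U$ lie in $[1/M,1]$. Put $f_t=V^\top X_t$ and $\mathcal F_t=\sigma(\epsilon_s:s\le t)$. For a continuous linear functional $\ell$ on $\h$, let
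\[
\|\ell\|_{-\beta}^2=\sum_kk^{-2\beta}\ell(\phi_k)^2=\sup_{\|f\|_\beta\le1}\ell(f)^2 .
\]

\begin{lemma}\label{lem:process}
{\bf a.} $\E\|\epsilon_t\|_\alpha^4+\E\|X_t\|_\alpha^4\le C$. The inequalities of Assumption \ref{as:noise} hold for every continuous linear functional $\ell$ on $\h$. In particular, $\ell(\epsilon_t)$ has kurtosis at most $M^4$.\\
{\bf b.} $\|\Lambda^\alpha V\|_\op\le C$ and $cI\preceq V^\top\Sigma V\preceq V^\top\Gamma V\preceq CI$.\\
{\bf c.} For $h=0,1$ and $N\ge1$, the average $\bar\Gamma_h=N^{-1}\sum_{t=1}^NX_{t+h}\otimes X_t$ satisfies $\E\|\bar\Gamma_h-A^h\Gamma\|_F^2\le C/N$. Replacing $X$ by $\widetilde X$ in one or both factors changes $\bar\Gamma_h$ by an operator whose mean squared $\|\cdot\|_F$ norm is at most $Cn^{-2\alpha}$.
\end{lemma}

\begin{proof}
{\bf a.} Minkowski's inequality gives $(\E\|\epsilon_t\|_\alpha^4)^{1/2}\le M\sum_kk^{2\alpha-2\beta}$. Also $X_t=\sum_{h\ge0}A^h\epsilon_{t-h}$, with $\|A^hf\|_\alpha\le M(1-1/M)^{h-1}\|f\|$ for $h\ge1$. The claim about $\ell$ follows because $\ell(P_N\epsilon_t)\to\ell(\epsilon_t)$ in fourth mean.

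{\bf b.} Since $V=A^\top U(U^\top U)^{-1}$, we have $\|\Lambda^\alpha V\|_\op\le M^2$. Thus there is a constant $m_0$ such that $\|P_{m_0}v\|\ge1/2$ for every unit vector $v\in\row(A)$. Then $\|v\|_{-\beta}\ge m_0^{-\beta}/2$, and Assumption \ref{as:noise} gives the lower bound. The other bounds follow from $\Gamma=\Sigma+A\Gamma A^\top$ and part a.

{\bf c.} For $l\ge0$,
\[
\E(X_l\otimes X_l-\Gamma\mid\mathcal F_0)=A^l(X_0\otimes X_0-\Gamma)(A^l)^\top .
\]
The covariances of the summands therefore decay geometrically, which settles $h=0$. For $h=1$, note that $\bar\Gamma_1-A\bar\Gamma_0$ is an average of the martingale differences $\epsilon_{t+1}\otimes X_t$. The last claim follows from $\|\widetilde X_t-X_t\|\le Cn^{-\alpha}\|X_t\|_\alpha$ and part a.
\end{proof}

With $\Theta=\Lambda^\beta JU$ and $Z_t=\Lambda^\beta J\epsilon_t$, the observations satisfy
\begin{equation}\label{eq:factor}
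Y_{t+1}=\Theta f_t+Z_{t+1}.
\end{equation}
We will use the bounds
\begin{equation}\label{eq:Z}
\E\lb Z_t,v\rb^4\le C\|v\|^4\quad(v\in\mathcal S_K),\qquad
\E\lb Z_t,v\rb^2\ge c\|v\|^2\quad(v\in\mathcal S_m).
\end{equation}
The first follows from Lemma \ref{lem:process}a and $\|Jf\|_\beta\le C\|f\|_\beta$. For the second, write $\lb Z_t,v\rb=\lb\epsilon_t,\Lambda^\beta v\rb+\lb(J-I)\epsilon_t,\Lambda^\beta v\rb$. The first term has standard deviation at least $M^{-1/2}\|v\|$. The second has standard deviation at most $C(m/K)^\beta\|v\|$, and $m/K\le Cn^{-\alpha/(\alpha+\beta)}$ is small.

\begin{lemma}\label{lem:gram}
Let $R_t=(P_mY_t,P_mY_{t-1})\in\R^{2m}$ and $\mathcal T=\{t:T_1<t<T\}$. Put $S=\E R_t\otimes R_t$ and $\widehat S=|\mathcal T|^{-1}\sum_{t\in\mathcal T}R_t\otimes R_t$. Then $S$ is invertible, $v^\top Sv\ge c\|v_0\|^2$ for $v=(v_0,v_1)$, and $\E\|S^{-1/2}R_t\|^4\le Cm^2$. Moreover,
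\[
\PP(\widehat S\succeq cS)\ge1-C/T .
\]
\end{lemma}

\begin{proof}
The variable $v^\top R_t$ is $\lb Z_t,v_0\rb$ plus an $\mathcal F_{t-1}$-measurable term, so $v^\top Sv\ge c\|v_0\|^2$ by \eqref{eq:Z}. If $v_0=0$, the same argument gives $v^\top Sv\ge c\|v_1\|^2$. Hence $S$ is invertible. Each $v^\top R_t$ is a sum of independent centered variables of kurtosis at most $M^4$, so its kurtosis is at most $\max\{3,M^4\}$. This gives the moment bound.

For the last claim we use the block small-ball method of \cite{simchowitz}. Fix $v$ with $v^\top Sv=1$. Applying \eqref{eq:model} twice gives
\[
v^\top R_t=\ell_0(\epsilon_t)+\ell_1(\epsilon_{t-1})+a^\top f_{t-2}
\]
for some continuous functionals $\ell_0,\ell_1$ on $\h$ and some $a\in\R^q$. The three terms are independent. Let $\zeta_t=\ell_0(\epsilon_t)+\ell_1(\epsilon_{t-1})+a^\top V^\top\epsilon_{t-2}$. By Lemma \ref{lem:process}, $\zeta_t$ has variance at least $c$ and bounded kurtosis. It is independent of $\mathcal F_{t-3}$, and $v^\top R_t-\zeta_t$ is $\mathcal F_{t-3}$-measurable.

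For every real $x$ we have $\E(\zeta_t+x)^4\le C\{\E(\zeta_t+x)^2\}^2$. The Paley--Zygmund inequality therefore gives $\PP(|v^\top R_t|\ge c\mid\mathcal F_{t-3})\ge c$. Azuma's inequality along every third $t$ yields a constant $c_1>0$ such that
\[
\PP(v^\top\widehat Sv<c_1^2)\le e^{-cT}.
\]
Let $\widetilde S=S^{-1/2}\widehat SS^{-1/2}$. Its expected trace is $2m\le2T$, so $\|\widetilde S^{1/2}\|_\op\le T$ with probability at least $1-2/T$. Take a $c_1/(2T)$-net of the unit sphere of $\R^{2m}$ with at most $(CT)^{2m}$ points. Since $m\le T/\log^2T$, all net points $x$ satisfy $\|\widetilde S^{1/2}x\|\ge c_1$ with probability at least $1-C/T$. On both events, $\|\widetilde S^{1/2}x\|\ge c_1/2$ on the whole sphere.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

{\bf Step 1.} We show that
\begin{equation}\label{eq:signal}
c\rho I\preceq\Theta^\top W\Theta\preceq C\rho I .
\end{equation}
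Let $a\in\R^q$ be a unit vector and $u=Ua$, so that $1/M\le\|u\|\le1$. For $2^j\le K$, \eqref{eq:u} gives
\[
\|\Delta_j(Ju-u)\|_\beta\le C2^{j\beta}K^{1/2-\beta}\nu_K^{1/2}\le C(2^j/K)^{\beta-1/2}(2^j\nu_{2^j})^{1/2}.
\]
Thus $\|\Delta_j\Theta a\|^2=\|\Delta_jJu\|_\beta^2$ is at most $C2^j\nu_{2^j}$ for all these $j$. It is at least $c2^j\nu_{2^j}$ when $M\le2^j\le c_2K$, for a small constant $c_2$.

Both $\nu_k$ and $w_k$ are non-increasing and change by a bounded factor when $k$ doubles, uniformly in $T$. Hence consecutive numbers $b_j=2^j\nu_{2^j}w_{2^j}$ are comparable, and $\rho\asymp\sum_{2^j\le n}b_j$. Removing a bounded number of terms at either end changes this sum by a bounded factor. This proves \eqref{eq:signal}. Since $w_k\le1$ and $w_k\le T\nu_k$, we also have
\begin{equation}\label{eq:weights}
\|W\Theta\|_F^2\le C\rho,\qquad\sum_{k\le K}w_k^2/T\le\rho .
\end{equation}

\noindent{\bf Step 2.} By \eqref{eq:factor}, $\widehat\Theta=\Theta G+\Xi$, where
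\[
G=\frac1{T_1}\sum_{t=1}^{T_1}f_t\otimes\widetilde X_t,\qquad
\Xi=\frac1{T_1}\sum_{t=1}^{T_1}Z_{t+1}\otimes\widetilde X_t .
\]
For $t\in\mathcal T$ we therefore have $y_t=Lf_t+\xi_{t+1}$, with
\[
L=\rho^{-1}G^\top\Theta^\top W\Theta+\rho^{-1}\Xi^\top W\Theta,\qquad
\xi_{t+1}=\rho^{-1}\widehat\Theta^\top WZ_{t+1}.
\]
Lemma \ref{lem:process} gives $\E\|G-V^\top\Gamma\|_F^2\le C(T^{-1}+n^{-2\alpha})$ and $c\le\sigma_q(V^\top\Gamma)\le\|V^\top\Gamma\|_\op\le C$. The summands of $\Xi$ are martingale differences, so \eqref{eq:Z} and \eqref{eq:weights} give $\E\|\rho^{-1}\Xi^\top W\Theta\|_F^2\le C/(T\rho)$. By \eqref{eq:signal} and Markov's inequality, there is an event $\mathcal E_1\in\mathcal F_{T_1+1}$ with $\PP(\mathcal E_1^c)\le C(T^{-1}+n^{-2\alpha})$ on which
\begin{equation}\label{eq:L}
\|G\|_\op\le C,\qquad c\le\sigma_q(L)\le\|L\|_\op\le C .
\end{equation}

Hilbert-valued martingale differences satisfy $\E\|\sum_td_t\|^4\le C\,\E(\sum_t\|d_t\|^2)^2$ \citep{burkholder}. Since $Z_{t+1}$ is independent of $\widetilde X_t$, each row $\Xi_k$ of $\Xi$ satisfies $\E\|\Xi_k\|^4\le C/T^2$. By Minkowski's inequality and \eqref{eq:weights}, $(\E\|W\Xi\|_F^4)^{1/2}\le C\sum_kw_k^2/T\le C\rho$. Combining this with \eqref{eq:weights} and \eqref{eq:L} gives
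\begin{equation}\label{eq:fourth}
\E\big[1_{\mathcal E_1}\|W\widehat\Theta\|_F^4\big]\le C\rho^2 .
\end{equation}

\noindent{\bf Step 3.} Put $Q=I-P_mJ=(I-P_m)+P_m(I-J)$, $B_0=V^\top\Lambda^{-\beta}P_m$ and $D=V^\top QU$. Then
\[
f_t=B_0P_mY_t+V^\top Q\epsilon_t+Df_{t-1}.
\]
Substituting the same identity for $f_{t-1}$ gives $f_t=BR_t+r_t$, where
\[
B=(B_0,\,DB_0),\qquad r_t=V^\top Q\epsilon_t+DV^\top Q\epsilon_{t-1}+D^2f_{t-2}.
\]
For a unit vector $v\in\row(A)$, Lemmas \ref{lem:J} and \ref{lem:process}b show that the functional $f\mapsto\lb Qf,v\rb$ has $\|\cdot\|_{-\beta}$ norm at most $C(m^{-\alpha-\beta}+K^{-\beta})$. By \eqref{eq:u} and $\|(I-P_m)v\|\le Cm^{-\alpha}$,
\[
\|D\|_\op^2\le C\big(m^{1-2\alpha-2\beta}+K^{1-2\beta}\big)\le C\big(m^{-\alpha-\beta}+K^{-\beta}\big),
\]
where we used $\beta>1$. By \eqref{eq:m}, $K^{-\beta}\le Cm^{-\alpha-\beta}$. Therefore
\begin{equation}\label{eq:r}
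\E\|r_t\|^2\le Cm^{-2\alpha-2\beta}.
\end{equation}

\noindent{\bf Step 4.} Let $\mathcal E$ be the intersection of $\mathcal E_1$ with the event $\widehat S\succeq cS$ of Lemma \ref{lem:gram}, and write $\widehat B=(\widehat B_0,\widehat B_1)$. On $\mathcal E$,
\[
(\widehat B-LB)\widehat S^{1/2}=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}(Lr_t+\xi_{t+1})\otimes\widehat S^{-1/2}R_t .
\]
Apply Bessel's inequality to the terms $Lr_t$, and $\widehat S^{-1}\preceq CS^{-1}$ to the others. Since $v^\top\widehat Sv\ge c\|v_0\|^2$ on $\mathcal E$, we obtain
\[
1_{\mathcal E}\|\widehat B_0-LB_0\|_F^2\le\frac C{|\mathcal T|}\sum_{t\in\mathcal T}\|r_t\|^2
+C\Big\|\frac1{|\mathcal T|}\sum_{t\in\mathcal T}1_{\mathcal E_1}\xi_{t+1}\otimes S^{-1/2}R_t\Big\|_F^2 .
\]
For $t\in\mathcal T$, the objects $\mathcal E_1$, $\widehat\Theta$ and $R_t$ are $\mathcal F_t$-measurable. The last sum thus consists of martingale differences. By \eqref{eq:Z}, the Cauchy--Schwarz inequality, \eqref{eq:fourth} and Lemma \ref{lem:gram}, each has second moment at most
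\[
C\rho^{-2}\,\E\big[1_{\mathcal E_1}\|W\widehat\Theta\|_F^2\|S^{-1/2}R_t\|^2\big]\le Cm/\rho .
\]
Together with \eqref{eq:r} and \eqref{eq:m}, this gives
\[
\E\big[1_{\mathcal E}\|\widehat B_0-LB_0\|_F^2\big]\le C\Big(m^{-2\alpha-2\beta}+\frac m{T\rho}\Big)\le Cm^{-2\alpha-2\beta}.
\]

Put $\widehat F=\widehat B_0\Lambda^\beta P_m$ and $F=LV^\top$. On $\mathcal E$ we have $\|\widehat F-F\|_F\le m^\beta\|\widehat B_0-LB_0\|_F+Cm^{-\alpha}$. The operator $\widehat F\widehat\Pi$ is a best rank-$q$ approximation of $\widehat F$, so
\[
\sigma_q(L)\|\Pi(I-\widehat\Pi)\|_F\le\|F(I-\widehat\Pi)\|_F\le\|F-\widehat F\|_F+\|\widehat F(I-\widehat\Pi)\|_F\le2\|\widehat F-F\|_F .
\]
Projections of equal rank satisfy $\|\widehat\Pi-\Pi\|_F^2=2\|\Pi(I-\widehat\Pi)\|_F^2\le2q$. We conclude that
\begin{equation}\label{eq:Pi}
\E\big[1_{\mathcal E}\|\widehat\Pi-\Pi\|_F^2\big]\le Cm^{-2\alpha},\qquad
\PP(\mathcal E^c)\le C(T^{-1}+n^{-2\alpha}).
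\end{equation}

\noindent{\bf Step 5.} Let $g(P,G_0,G_1)=G_1P(PG_0P+I-P)^{-1}$. Since $A=A\Pi$, we have $g(\Pi,\Gamma,A\Gamma)=A$. Lemma \ref{lem:process}b gives $\Pi\Gamma\Pi+I-\Pi\succeq cI$. Hence, on a Hilbert--Schmidt ball of radius $c$ around $(\Pi,\Gamma,A\Gamma)$, the map $g$ is well defined, $C$-Lipschitz and bounded by $2M$. Outside this ball we use $\|\widehat A-A\|_F\le3M$. In both cases,
\[
\|\widehat A-A\|_F\le C\big(\|\widehat\Pi-\Pi\|_F+\|\widehat\Gamma_0-\Gamma\|_F+\|\widehat\Gamma_1-A\Gamma\|_F\big).
\]
By \eqref{eq:Pi} and Lemma \ref{lem:process}c, the risk is at most $C(m^{-2\alpha}+T^{-1}+n^{-2\alpha})$. The theorem follows from \eqref{eq:m}, because $(T/\log^2T)^{-2\alpha}=o(1/T)$ for $\alpha>1/2$. \qed

\section{Proof of Theorem \ref{thm:lower}}

Unless stated otherwise, the noise is Gaussian with covariance $\Lambda^{-2\beta}$. Call a function even or odd according to the parity of the indices $k$ in its expansion.

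\medskip\noindent{\bf Step 1 (a prior on the column space).}
Let $g_k\in\R^q$ be i.i.d.\ standard normal vectors, independent of the noise and the design. For $0<\eta\le1$ define
\[
u_i=\eta\sum_{k\text{ even}}k^{-\beta}\nu_k^{1/2}g_{k,i}\,\phi_k,\qquad
U=(u_1,\dots,u_q),\qquad A_U=\sum_{i=1}^qu_i\otimes\phi_{2i-1}.
\]
Since $\E\|u_i\|_\alpha^2\le\eta^2\sum_kk^{2\alpha-2\beta}$, we can fix $\eta$ so that $\PP(\|A_U\|_{\h,*}\le1/4)\ge15/16$.

Almost surely the $u_i$ are linearly independent. By Chebyshev's inequality and the Borel--Cantelli lemma, the average of $g_kg_k^\top$ over the even $k\in[2^j,2^{j+1})$ tends to $I_q$ almost surely. Thus $\|\Delta_jUa\|_\beta^2\asymp2^j\nu_{2^j}\|a\|^2$ for all $a$ and all large $j$, with constants that do not involve $M$. It follows that, for some $M_0\ge4$, the set
\[
\mathcal U=\{U:\ \|A_U\|_{\h,*}\le1/4,\ A_U\text{ satisfies Assumption \ref{as:operator} with constant }M_0\}
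\]
has probability at least $7/8$. We require $M\ge4M_0$.

For $U\in\mathcal U$, the operator $A_U+B$ satisfies Assumption \ref{as:operator} whenever
\begin{equation}\label{eq:admissible}
\col(B)\subset\col(A_U),\qquad B\phi_{2i-1}=0\ \ (i\le q),\qquad\|B\|_{\h,*}\le1/4 .
\end{equation}
Indeed, the column space is unchanged, the $q$th singular value does not decrease, and the nuclear norm is at most $1/2$.

\medskip\noindent{\bf Step 2 (the term $(T\rho)^{-\kappa}$).}
We may assume $\rho<\infty$. We use Assouad's method \citep[Chapter 2]{tsybakov}, with $U$ integrated out. In this step, let
\[
m=\lceil(T\rho)^{1/(2\alpha+2\beta+1)}\rceil\ge q,\qquad b=c_0m^{-\alpha-1/2},\qquad\mathcal K=\{k\text{ odd}:2m<k<4m\}.
\]
For $\omega\in\{0,1\}^{\mathcal K}$ put
\[
A_{\omega,U}=A_U+b\sum_{k\in\mathcal K}\omega_k\,u_1\otimes\phi_k .
\]
If $c_0$ is small and $U\in\mathcal U$, then \eqref{eq:admissible} holds. For every $U$, the operator $A_{\omega,U}$ has even range and annihilates even functions. The stationary process is therefore $X_t=\epsilon_t+A_{\omega,U}\epsilon_{t-1}$. Let $\mathbb Q_\omega$ be the law of the data when $U$ is drawn from the prior.

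Suppose that $\omega$ and $\omega'$ differ only at $k\in\mathcal K$. To bound $\mathrm{KL}(\mathbb Q_\omega,\mathbb Q_{\omega'})$, reveal the design, the functions $u_2,\dots,u_q$, and the odd parts of $\epsilon_0,\dots,\epsilon_T$. Their joint law does not depend on $\omega$. Given them, the data are equivalent to the sampled values of
\[
x_tu_1+\epsilon_t^{\mathrm{even}},\qquad
x_t=\Big\langle\epsilon_{t-1},\ \phi_1+b\sum_{l\in\mathcal K}\omega_l\phi_l\Big\rangle,\qquad1\le t\le T .
\]
The vector $x=(x_t)\in\R^T$ is now fixed. Write $x'$ for its counterpart under $\omega'$.

Let $H:\ell^2\to\R^n$ have entries $H_{il}=(2l)^{-\beta}\phi_{2l}(s_i)$, and let $N=\mathrm{diag}(\eta^2\nu_{2l})$. The sampled values of $\epsilon_t^{\mathrm{even}}$ and of $u_1$ are independent centered Gaussian vectors, with covariances $HH^\top$ and $HNH^\top$. Factor $H=H_0O$, where $H_0$ is injective, $O:\ell^2\to\R^{n'}$, $n'\le n$ and $OO^\top=I$. Choose coordinates in which $ONO^\top=\mathrm{diag}(\tau_l)$ with $\tau_1\ge\tau_2\ge\cdots$. Since $\nu$ is non-increasing, the min-max principle gives $\tau_l\le\eta^2\nu_{2l}\le\nu_l$.

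After inverting $H_0$ on its range, the data consist of $n'$ independent vectors in $\R^T$, with laws
\[
N(0,\ I+\tau_lxx^\top),\qquad l\le n' .
\]
For $n=\infty$ the same description holds with $\tau_l=\eta^2\nu_{2l}$, using the rescaled even coefficients.

Let $\Omega=I+\tau xx^\top$, $\Omega'=I+\tau x'x'^\top$ and $d=x'-x$, so that $\Omega'-\Omega=\tau(dx'^\top+xd^\top)$. The sum of the two Kullback--Leibler divergences between $N(0,\Omega)$ and $N(0,\Omega')$ equals
\begin{align*}
\tfrac12\|\Omega^{-1/2}(\Omega'-\Omega)\Omega'^{-1/2}\|_F^2
&\le\tau^2\|d\|^2\Big(\frac{\|x\|^2}{1+\tau\|x\|^2}+\frac{\|x'\|^2}{1+\tau\|x'\|^2}\Big)\\
&\le\|d\|^2\min\big\{2\tau,\ \tau^2(\|x\|^2+\|x'\|^2)\big\}.
\end{align*}
Now average over the revealed variables. Each $d_t$ is Gaussian with variance $b^2k^{-2\beta}$, and $x_t,x_t'$ are Gaussian with variance at most $2$. Hence $\E\|d\|^2\le Tb^2m^{-2\beta}$ and $\E[\|d\|^2(\|x\|^2+\|x'\|^2)]\le12T^2b^2m^{-2\beta}$. Summing over $l$ gives
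\[
\mathrm{KL}(\mathbb Q_\omega,\mathbb Q_{\omega'})\le12Tb^2m^{-2\beta}\sum_{l\le n}\min\{\nu_l,T\nu_l^2\}
=12c_0^2\,T\rho\,m^{-2\alpha-2\beta-1}\le12c_0^2 .
\]
For small $c_0$, Pinsker's inequality bounds the total variation distance by $1/4$. Conditioning the prior on $\mathcal U$ moves each $\mathbb Q_\omega$ by at most $1/8$. The conditioned mixtures are therefore within distance $1/2$ of each other.

Given any estimator $\widehat A$, set $\widehat\omega_k=1\{\|\widehat A\phi_k\|>b/(2M_0)\}$. On $\mathcal U$ we have $A_{\omega,U}\phi_k=b\omega_ku_1$ with $\|u_1\|\ge1/M_0$, so
\[
\|\widehat A-A_{\omega,U}\|_F^2\ge\frac{b^2}{4M_0^2}\sum_{k\in\mathcal K}1\{\widehat\omega_k\ne\omega_k\}.
\]
For uniform $\omega$ and the conditioned prior, each of the $m$ errors has probability at least $1/4$. Hence $\mathfrak R_{n,T}\ge mb^2/(16M_0^2)\ge c(T\rho)^{-\kappa}$.

\medskip\noindent{\bf Step 3 (the term $1/T$).}
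Fix $U\in\mathcal U$, and obtain $U'$ by adding $2^{-\beta}T^{-1/2}\phi_2$ to $u_1$. The blocks with $2^j\ge M$ are unchanged, and $\|U'a\|/\|Ua\|\in[1/2,2]$ for all $a\neq0$ when $T$ is large. Thus $A_{U'}$ satisfies Assumption \ref{as:operator}.

Given the odd parts of the noise, the laws of the full curves under $A_U$ and $A_{U'}$ differ only in the coefficient of $\phi_2$. This coefficient has variance $2^{-2\beta}$ and is shifted by $2^{-\beta}T^{-1/2}\lb\epsilon_{t-1},\phi_1\rb$. The divergence is therefore at most $1/2$, while $\|A_U-A_{U'}\|_F^2=4^{-\beta}/T$. Le Cam's two-point bound gives $\mathfrak R_{n,T}\ge c/T$, which completes part a.

\medskip\noindent{\bf Step 4 (part b).}
We combine the bump functions of \cite{bakhvalov} with a change of coordinates that the design cannot detect. Among $2n$ equal subintervals of $[0,1]$, choose $n$ whose interiors contain no design point. Fix a smooth function with compact support in $(0,1)$ and integral one. Let $\psi_0$ be the sum of its copies on the chosen intervals, with the argument rescaled and the height unchanged.

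Then $\int\psi_0=1/2$. Integration by parts gives $\|\psi_0\|_a\le C_an^a$ for even integers $a\ge0$, and H\"older's inequality extends this to all $a\ge0$. Thus $\psi=n^{-\beta}\psi_0$ vanishes on the design and satisfies
\[
\|\psi\|_\beta\le C,\qquad\|\psi\|\le Cn^{-\beta},\qquad\lb\psi,\phi_1\rb=n^{-\beta}/2 .
\]
Choose an odd $k>2q$ with $k\asymp n^{\beta/(\alpha+\beta)}$, and put $\Psi=I+c_3k^\beta\psi\otimes\phi_k$. For small $c_3$,
\[
\|\Lambda^\beta\Psi\Lambda^{-\beta}-I\|_\op=c_3\|\psi\|_\beta\le1/2 .
\]
So the Gaussian noise $\Psi\epsilon_t$ satisfies Assumption \ref{as:noise}. Also $\Psi^{-1}=I-c_4k^\beta\psi\otimes\phi_k$, where $c_4=c_3/(1+c_3k^\beta\lb\psi,\phi_k\rb)\in[2c_3/3,2c_3]$.

Fix $U\in\mathcal U$, and let $X_t$ be the process with operator $A_U$. Since $k$ is odd, $\Psi A_U=A_U$. Hence $\Psi X_t$ is an FAR process with noise $\Psi\epsilon_t$ and operator
\[
\Psi A_U\Psi^{-1}=A_U+B,\qquad B=-c_4k^\beta(A_U\psi)\otimes\phi_k .
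\]
We have $\|B\|_{\h,*}\le Cc_3k^{\alpha+\beta}n^{-\beta}\le1/4$ for small $c_3$, so \eqref{eq:admissible} holds. Both processes thus belong to $\mathcal P(\nu)$, and they agree at every design point. Finally, $\|A_U\psi\|\ge\lb\psi,\phi_1\rb/M_0$, and therefore
\[
\mathfrak R_{n,T}\ge\|B\|_F^2/4\ge c(k/n)^{2\beta}\ge cn^{-2\alpha\beta/(\alpha+\beta)}.
\]
This proves part b. \qed

\section{Proofs of the corollaries and of Proposition \ref{prop:clt}}

\begin{proof}[Proof of Corollary \ref{cor:gap}]
Fully observed curves can be sampled on a regular grid of any size. Letting $n\to\infty$ in Theorem \ref{thm:upper} and using Theorem \ref{thm:lower}a gives $\mathfrak R_{\infty,T}\asymp T^{-1}+(T\rho_{\infty,T})^{-\kappa}$. Since $\nu_k\le1$,
\[
\sum_k\nu_k^2\le\rho_{\infty,T}\le T\sum_k\nu_k^2 .
\]
Both claims follow, because $2\kappa<2\alpha/(2\alpha+1)$ is equivalent to $\beta>\alpha+1/2$.
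\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:power}]
For $\delta=1/2$ we have $\rho_{n,T}=n$. For $\delta<1/2$, the $k$th summand of $\rho_{n,T}$ is $k^{2\delta-1}$ up to $k=T^{1/(1-2\delta)}$, and $Tk^{4\delta-2}$ afterwards. Summation gives the middle column, and Corollary \ref{cor:gap} gives the last. As $\beta$ varies, $\kappa$ ranges over $(0,\alpha/(2\alpha+1))$. As $\delta$ varies in $[0,1/4)$, the factor $1/(1-2\delta)$ ranges over $[1,2)$. This gives the set of exponents.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:clt}]
We have $T(T\rho)^{-\kappa}=\{\rho/T^{(2\beta+1)/(2\alpha)}\}^{-\kappa}$. Suppose that this is bounded. Then $n\ge\rho$ and $(2\beta+1)\beta>\alpha+\beta$ imply $n^{-2\alpha\beta/(\alpha+\beta)}=o(1/T)$. The first claim now follows from Theorems \ref{thm:upper} and \ref{thm:lower}.

Under the second hypothesis, $m^{-2\alpha}+n^{-2\alpha}=o(1/T)$. Let $\bar\Gamma_h$ be as in Lemma \ref{lem:process}c with $N=T-1$. By that lemma and \eqref{eq:Pi}, both $\widehat\Pi-\Pi$ and $\widehat\Gamma_h-\bar\Gamma_h$ are $o_\PP(T^{-1/2})$. The Lipschitz property of $g$ gives
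\begin{align*}
\widehat A-A&=g(\Pi,\bar\Gamma_0,\bar\Gamma_1)-A+o_\PP(T^{-1/2})\\
&=\Big(\frac1{T-1}\sum_{t<T}\epsilon_{t+1}\otimes\Pi X_t\Big)(\Pi\bar\Gamma_0\Pi+I-\Pi)^{-1}+o_\PP(T^{-1/2}).
\end{align*}
The summands are stationary, ergodic, square-integrable martingale differences. The martingale central limit theorem shows that the finite-dimensional projections of their sum, divided by $\sqrt{T-1}$, converge to those of $\sum_i\lambda_i^{1/2}\eta_i\otimes v_i$. The normalized sums all have the same trace-class covariance, so they are tight in $\lt([0,1]^2)$. Since $\bar\Gamma_0\to\Gamma$ in probability, Slutsky's lemma completes the proof.
\end{proof}

\end{document}
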